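\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\bbX}{\mathbb{X}}
\newcommand{\bbS}{\mathbb{S}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\D}{\,\mathrm{d}}
\newcommand{\nm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{Posterior symmetry: A short proof of the sensor placement\\
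guarantee for arbitrary distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reconstructing a physical state from a few noisy sensors is a basic problem in
science and engineering, and it is increasingly solved by sampling from the
posterior of a learned prior. Rowbottom, Huang, Sch\"onlieb and Adcock recently
bounded the number of randomly placed sensors that this requires, for an
arbitrary prior on a Hilbert space that only approximates the true signal
distribution. Their theorem is the basis of Christoffel sampling in this
setting. Its proof passes through eight lemmas and an abstract recovery
theorem. We give a short, self-contained proof. When the prior is correct, the
posterior sample has the same joint law with the data as the signal. It
therefore obeys the same Chernoff bounds, and the triangle inequality puts it
close to the signal. One application of the Cauchy--Schwarz inequality then
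accounts for an incorrect prior. We obtain the theorem for its whole range of
parameters, with explicit constants and a smaller error bound. Our statement
spells out one bound on the sensing operator that the original proof uses
tacitly, and we show that the theorem is false without it.
\end{abstract}

\section{Introduction}

Sensors in fluid mechanics, geophysics and imaging are often costly, so one
would like to know how many are needed and where they should go. For least
squares recovery in a linear space, a near-optimal answer is to draw the
locations at random with a density given by the Christoffel function
\cite{CM}. The same principle applies to nonlinear model classes \cite{ACD}.
Generative models lead to a different kind of estimator: one learns a prior
$\cP$ that approximates the real signal distribution $\cR$, and returns a
random draw from the resulting posterior.

The sample complexity of this estimator was studied by Jalal, Karmalkar,
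Dimakis and Price \cite{JKDP} for Gaussian measurement matrices. They showed
that it is governed by an approximate covering number of the prior. Adcock and
Huang \cite{AH} allowed general distributions of matrices and noise.
Rowbottom, Huang, Sch\"onlieb and Adcock \cite{RHSA} then treated Hilbert
spaces and nonuniform sensor densities. Their main theorem
\cite[\S 3.2]{RHSA} identifies the Christoffel function as the right density
for posterior sampling too, and it underlies their Christoffel-DPS algorithms.
More recently, Ma, Wu and Liu \cite{MWL} have proved an analogue of the result
of \cite{JKDP} for one-bit measurements.

The proof in \cite{RHSA}, which is the only proof of that theorem we know,
follows the plan of \cite{JKDP,AH}. It decomposes $\cR$ and $\cP$ into
mixtures whose main parts are close in $W_\infty$, and approximates one of
these by a discrete measure. It shows that near and far components produce
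data distributions that are separated in total variation, and it converts this
separation into a bound on the probability that the sampler confuses the
components. A pointwise bound on ratios of noise densities connects $\cR$ with
$\cP$. The data are also reweighted, which makes the noise depend on the
sensors, so the lemmas of \cite{AH} have to be extended before they can be
used.

We show that these constructions can all be avoided. Our contributions are as
follows.
\begin{enumerate}[leftmargin=2em,label=(\roman*)]
\item A proof of the main theorem of \cite{RHSA} from one lemma and one change
of measure. It uses no mixture decompositions, total variation estimates or
tests between components, and it derives the tail bounds that it needs.
\item Explicit constants (Theorem \ref{t:main}), and a variant in which the
permitted distance between $\cR$ and $\cP$ does not shrink as sensors are
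added (Theorem \ref{t:variant}).
\item An example showing that the sensing operator must also be controlled on
differences between real and model signals, as it tacitly is in the proof in
\cite{RHSA} (Remark \ref{r:hyp}).
\end{enumerate}

The individual tools are known. The symmetry between a signal and a posterior
sample is a form of Bayes' rule, called the Nishimori identity in statistical
physics; see \cite{KMSSZ} for its role in compressed sensing. The use of it
closest to ours is by Jalal et al.\ \cite[Thm.\ 3.4]{JADPDT}, who show that
posterior sampling with the correct prior is within a factor of two of any
other estimator. Comparing two signals that fit the same data through the
triangle inequality is standard in compressed sensing, e.g., \cite{BJPD}. The
weighted norm is that of \cite{CM,ACD}, and the tail bounds are of the same
kind as in \cite{RHSA}. Our change of measure is the order-two case of a
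standard inequality for R\'enyi divergences. Ma, Wu and Liu \cite{MWL} already
use that inequality to carry an exponentially small error bound over to a
mismatched prior, within an argument that keeps the mixture decomposition and
the near--far tests. What we add is the observation that the tail bounds may
be applied to the posterior sample itself, after which a single coupling of
$\cR$ and $\cP$ suffices.

\section{Setup and background on posterior symmetry}\label{s:background}

We first explain the idea for point sensors and a correct prior. Let
$g\sim\cP$ be a random function on a domain $\Theta$. We observe
$z_i=g(\theta_i)+n_i$ for $i=1,\ldots,m$, where the signal $g$, the locations
$\theta=(\theta_i)_{i=1}^m$ and the Gaussian noise $n$ are independent. A
posterior sample $\hat g$ is by definition a draw from the conditional law of
$g$ given $(z,\theta)$. Hence
\begin{equation}\label{symmetry}
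(\hat g,z,\theta)\quad\text{and}\quad(g,z,\theta)\quad
\text{have the same distribution.}
\end{equation}
In particular, $\hat g$ is independent of the sensor locations from which it
was computed, and its residual $(z_i-\hat g(\theta_i))_{i=1}^m$ is exactly
Gaussian.

A general estimator depends on the sensors, and one cannot insert it into a
concentration inequality for a fixed vector. By \eqref{symmetry}, one can do so
with $\hat g$. For any fixed $x\in\supp(\cP)$, the sensors are therefore very
likely to measure both $\nm{g-x}$ and $\nm{\hat g-x}$ correctly up to constant
factors. Since $g$ and $\hat g$ fit the same data, if $g$ is near $x$ then so
is $\hat g$. We let $x$ run over the centres of a cover of most of the mass of
$\cP$. The complete argument is in App.\ \ref{s:proofs}.

\section{Theoretical setup and results}

We work in the framework of \cite[\S 3]{RHSA}, where a sensor may be any linear
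functional, and largely keep its notation.

\subsection{Setup}\label{ss:setup}

Let $\bbX$ be a separable Hilbert space with norm $\nm{\cdot}$, and let
$\bbX_0$ be a subspace. The real distribution $\cR$ and the prior $\cP$ are
Borel probability measures on $\bbX$ carried by $\bbX_0$, with
$\supp(\cP)\subseteq\bbX_0$. Sensors are indexed by a measure space
$(\Theta,\mathcal{T},\rho)$. Sensor $t\in\Theta$ applies a linear functional
$L(t):\bbX_0\to\bbR$, and $(t,f)\mapsto L(t)f$ is measurable. Write
\[
\bbS(\cP)=\left\{\frac{g-h}{\nm{g-h}}: g,h\in\supp(\cP),\ g\neq h\right\}
\]
for the secant set. Nondegeneracy of $L$ means that, for some
$0<\alpha\le\beta<\infty$,
\begin{align}
\alpha\nm{u}^2\le\int_\Theta|L(t)u|^2\D\rho(t)&\le\beta\nm{u}^2,
&&u\in\bbS(\cP),\label{nondeg}\\
\int_\Theta|L(t)u|^2\D\rho(t)&\le\beta\nm{u}^2,
&&u\in(\supp(\cR)\cap\bbX_0)-\supp(\cP).\label{cross}
\end{align}

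\begin{remark}[The two nondegeneracy conditions]\label{r:hyp}
Only \eqref{nondeg} is displayed in \cite{RHSA}. The proof there applies its
upper bound to every $u\in\bbX_0$, in the lemma on the absolute concentration
bound \cite[\S A.4]{RHSA}. Condition \eqref{cross} is the part of this tacit
assumption that we need. It cannot be omitted, as App.\ \ref{s:example} shows.
It follows from \eqref{nondeg} when $\supp(\cR)\subseteq\supp(\cP)$. For point
sensors in $\bbX=L^2_\rho(\Theta)$, both conditions hold with $\alpha=\beta=1$.
\end{remark}

Sensors are drawn from a probability measure $\mu\ll\rho$. Put
$w=(\mathrm{d}\mu/\mathrm{d}\rho)^{-1}$, let $w_{\min}$ and $w_{\max}$ be its
essential infimum and supremum with respect to $\rho$, and set
\[
\kappa=\kappa_w(\cP,L)=\esssup_{t\sim\rho}\ w(t)K(t),
\qquad K(t)=\sup_{u\in\bbS(\cP)}|L(t)u|^2 .
\]
Here $K$ is the generalized Christoffel function. We assume that $w_{\min}>0$
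and $w_{\max},\kappa<\infty$, since the hypotheses of the results below cannot
hold otherwise. In particular, $w\D\mu=\mathrm{d}\rho$.

For $\theta\in\Theta^m$, write $L(\theta)f=(L(\theta_i)f)_{i=1}^m$, and let
$|\cdot|$ be the Euclidean norm on $\bbR^m$. Draw $f^*\sim\cR$,
$\theta\sim\mu^{\otimes m}$ and $n\sim\cN(0,\sigma^2I_m)$ independently. The
data are $y=L(\theta)f^*+n$, and the reconstruction $\hat f$ is drawn from the
posterior
\[
\cP(\mathrm{d}h\mid y,\theta)\ \propto\
\exp\left(-\frac{|y-L(\theta)h|^2}{2\sigma^2}\right)\cP(\mathrm{d}h).
\]

\subsection{Main theoretical result}

The distance between $\cR$ and $\cP$ is measured in the Wasserstein metric
$W_p$ of $\bbX$. The complexity of $\cP$ is measured as follows.

\begin{definition}[Approximate covering number \cite{JKDP,AH}]
$\Cov_{\eta,\delta}(\cP)$ is the least number of closed balls of radius $\eta$,
centred in $\supp(\cP)$, whose union has $\cP$-measure at least $1-\delta$.
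\end{definition}

\begin{theorem}\label{t:main}
In the setting of \S\ref{ss:setup}, let $1\le p\le\infty$, $0<\delta\le1/4$ and
$\varepsilon,\eta>0$. Put $M=\max\{w_{\max},1/\alpha,\beta\}$ and
$c(\alpha,\beta)=\max\{32/\alpha,\beta\}$. If
\begin{equation}\label{sigma-cond}
W_p(\cR,\cP)\le\varepsilon,\qquad
\sigma\ge\frac{m\varepsilon}{w_{\min}\,\delta^{1/p+1/2}}
\end{equation}
and
\begin{equation}\label{m-cond}
m\ge c(\alpha,\beta)\,(\kappa+1)
\left(\log\Cov_{\eta,\delta}(\cP)+\sqrt{w_{\max}}+\log(1/\delta)\right),
\end{equation}
then
\begin{equation}\label{conclusion}
\bbP\left[\nm{f^*-\hat f}\ge5M(\eta+\sigma)\right]\le4\delta .
\end{equation}
\end{theorem}

Conditions \eqref{sigma-cond} and \eqref{m-cond} are those of \cite{RHSA}. The
conclusion there has $32M+2$ in place of $5M$, and both $c(\alpha,\beta)$ and
the factor in front of $\delta$ are left unspecified. Thus Theorem \ref{t:main}
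implies the main theorem of \cite{RHSA}, read as in Remark \ref{r:hyp}. Their
guarantee for Christoffel sampling follows from it as before.

\begin{corollary}[Christoffel sampling]\label{c:christoffel}
Suppose that $\rho$ is a probability measure and that $K$ is measurable with
$0<C:=\int K\D\rho<\infty$. Take
$\mathrm{d}\mu=\bigl(\frac{K}{2C}+\frac12\bigr)\D\rho$. Then
$M\le\max\{2,1/\alpha,\beta\}$, and \eqref{m-cond} may be replaced in Theorem
\ref{t:main} by
\[
m\ge6\,c(\alpha,\beta)\,(C+1)
\left(\log\Cov_{\eta,\delta}(\cP)+\log(1/\delta)\right).
\]
\end{corollary}

For fixed $\varepsilon$ and $\sigma$, condition \eqref{sigma-cond} fails once
$m$ is large enough. The same proof gives a statement without this defect.

\begin{theorem}[Mismatch independent of the number of sensors]\label{t:variant}
Suppose that $\cP$ is not a point mass. Then Theorem \ref{t:main} remains true
when \eqref{sigma-cond} and \eqref{m-cond} are replaced by
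\[
W_p(\cR,\cP)\le\varepsilon,\qquad
\sigma\ge4\sqrt{\frac{\beta\kappa}{\alpha w_{\min}}}\,
\frac{\varepsilon}{\delta^{1/p+1/2}},\qquad
m\ge\frac{16\kappa}{\alpha}\log\frac{6\Cov_{\eta,\delta}(\cP)}{\delta^2}.
\]
\end{theorem}

\section{Discussion and limitations}

Besides \eqref{symmetry}, two choices keep the proof short. First, the weight
$w$ enters through the norm in which we apply the triangle inequality. The data
are never rescaled, so the noise stays white and independent of the sensors.
Second, we discard the uncovered mass of $\cP$ and the tail of the coupling as
events, before changing measure. The prior itself is never modified, so there
is only one posterior to consider. Moreover, only an exponentially small
probability passes under the square root in the Cauchy--Schwarz inequality.
This is why we do not use \cite[Thm.\ 3.4]{JADPDT} as a black box: applied to
an estimator that fails with probability of order $\delta$, it would leave a
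term of order $\sqrt\delta$ at that step.

The scope of the result is that of \cite{RHSA}. It concerns exact posterior
samples, Gaussian noise and independently drawn linear sensors. It does not
cover the error of a diffusion sampler, or the greedy and online placement
algorithms of that paper. We make no claim that the constants, or the power of
$\delta$ in \eqref{sigma-cond}, are best possible.

\appendix

\section{Proofs}\label{s:proofs}

We first bound the failure probability for arbitrary $m\ge1$ and $\sigma>0$.
The theorems then follow by substituting their hypotheses.

\subsection{Setup and key definitions}

Let $N=\Cov_{\eta,\delta}(\cP)$. Fix $x_1,\ldots,x_N\in\supp(\cP)$ such that the
union $U$ of the closed $\eta$-balls around them has $\cP(U)\ge1-\delta$. Given
the sensors $\theta$, define a norm on $\bbR^m$ by
\[
|v|_\theta^2=\frac1m\sum_{i=1}^mw(\theta_i)v_i^2,
\qquad\text{so that}\qquad |v|_\theta\le\sqrt{w_{\max}/m}\;|v|
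\quad\text{a.s.}
\]
We use the abbreviations
\[
q=\exp\left(-\frac{m\alpha}{8\kappa}\right),\quad
r=\eta+2\sqrt{\frac\beta\alpha}\,\eta+4\sqrt{\frac{w_{\max}}{\alpha}}\,\sigma,
\quad
\tau=\frac{\varepsilon}{\delta^{1/p}},\quad
s=\frac{m\beta\tau^2}{\delta\,w_{\min}\,\sigma^2}.
\]

Suppose that $W_p(\cR,\cP)\le\varepsilon$. Then we may couple $f^*$ with a
model signal $g\sim\cP$, the pair being independent of $(\theta,n)$, so that
\begin{equation}\label{coupling}
\bbP[\nm{f^*-g}>\tau]\le\delta .
\end{equation}
Indeed, every nonnegative continuous cost on a product of Polish spaces has an
optimal coupling \cite[Thm.\ 4.1]{V}. For $p<\infty$, take the cost
$\nm{f-g}^p$ and use Markov's inequality. For $p=\infty$, take
$(\nm{f-g}-\varepsilon)_+$, whose optimal value is zero.

Finally, let $z=L(\theta)g+n$ be the data that $g$ would have produced, and
draw $\hat g\sim\cP(\cdot\mid z,\theta)$. By Bayes' rule, these variables
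satisfy \eqref{symmetry}.

\subsection{Abstract result}

In this subsection $\cP$ is not a point mass, so $\bbS(\cP)$ is nonempty.
Integrating $w(t)|L(t)u|^2\le\kappa$ against $\mu$, for any $u\in\bbS(\cP)$,
shows that $\alpha\le\kappa$.

\begin{lemma}[Recovery with the correct prior]\label{l:matched}
$\bbP[\,g\in U,\ \nm{g-\hat g}>r\,]\le6Nq$.
\end{lemma}

\begin{proof}
Call $h\in\bbX_0$ \emph{consistent} with $(z,\theta)$ if
$|z-L(\theta)h|^2\le2m\sigma^2$ and
\[
\frac\alpha2\nm{h-x_j}^2\le|L(\theta)(h-x_j)|_\theta^2\le2\beta\nm{h-x_j}^2,
\qquad j=1,\ldots,N.
\]

Chernoff's method shows that $g$ is very likely to be consistent. For fixed
$u\in\bbS(\cP)$, the variables $X_i=w(\theta_i)|L(\theta_i)u|^2/\kappa$ are
independent and lie in $[0,1]$. By \eqref{nondeg}, their means lie in
$[\alpha/\kappa,\beta/\kappa]$. Their sum is
$S=m|L(\theta)u|_\theta^2/\kappa$. Since $2^{-x}\le1-x/2$ and $2^x\le1+x$ on
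$[0,1]$, Markov's inequality gives
\begin{align*}
\bbP\left[|L(\theta)u|_\theta^2<\alpha/2\right]
&\le2^{m\alpha/(2\kappa)}\,\bbE\,2^{-S}\le(2/e)^{m\alpha/(2\kappa)},\\
\bbP\left[|L(\theta)u|_\theta^2>2\beta\right]
&\le4^{-m\beta/\kappa}\,\bbE\,2^{S}\le(e/4)^{m\beta/\kappa},\\
\bbP\left[|n|^2>2m\sigma^2\right]
&\le e^{-m/2}\,\bbE\,e^{|n|^2/(4\sigma^2)}=(2/e)^{m/2}.
\end{align*}
Each bound is at most $q$, because $e/4\le2/e\le e^{-1/4}$ and
$\alpha\le\min\{\beta,\kappa\}$. Now condition on $g$, which is independent of
$(\theta,n)$, and take $u=(g-x_j)/\nm{g-x_j}$ for each $x_j\ne g$. A union
bound shows that $g$ is inconsistent with probability at most $(2N+1)q\le3Nq$.

By \eqref{symmetry}, $\hat g$ is inconsistent with exactly the same
probability. So both are consistent outside an event of probability at most
$6Nq$. Suppose that they are, and that $g\in U$, say $\nm{g-x_j}\le\eta$. Then
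\begin{align*}
\sqrt{\alpha/2}\,\nm{\hat g-x_j}\le|L(\theta)(\hat g-x_j)|_\theta
&\le|L(\theta)\hat g-z|_\theta+|z-L(\theta)g|_\theta
+|L(\theta)(g-x_j)|_\theta\\
&\le2\sqrt{2w_{\max}}\,\sigma+\sqrt{2\beta}\,\eta .
\end{align*}
Hence $\nm{g-\hat g}\le\eta+\nm{\hat g-x_j}\le r$.
\end{proof}

\begin{proposition}[Recovery with an approximate prior]\label{p:abstract}
If $W_p(\cR,\cP)\le\varepsilon$, then
\[
\bbP\left[\nm{f^*-\hat f}>r+\tau\right]\le3\delta+\sqrt{6Nq\,e^{s}} .
\]
\end{proposition}

\begin{proof}
Let $v=y-z=L(\theta)(f^*-g)$, and consider the event
\[
G=\left\{g\in U,\ \ \nm{f^*-g}\le\tau,\ \ |v|^2\le s\sigma^2\right\},
\]
which depends only on $(f^*,g,\theta)$. When $\nm{f^*-g}\le\tau$, condition
\eqref{cross} gives
\[
\bbE\left[|v|^2\mid f^*,g\right]
=m\int_\Theta\frac{|L(t)(f^*-g)|^2}{w(t)}\D\rho(t)
\le\frac{m\beta\tau^2}{w_{\min}}=\delta s\sigma^2 .
\]
By the choice of $U$, \eqref{coupling} and Markov's inequality, we have
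$\bbP[G^c]\le3\delta$.

Given $(f^*,g,\theta)$, the vectors $y$ and $z$ are Gaussian with covariance
$\sigma^2I_m$, and their means differ by $v$. The ratio of the density of $y$
to that of $z$, evaluated at $z$, is
\[
Z=\exp\left(\frac{\langle v,n\rangle}{\sigma^2}-\frac{|v|^2}{2\sigma^2}\right),
\qquad\text{and}\qquad
\bbE\left[Z^2\mid f^*,g,\theta\right]=e^{|v|^2/\sigma^2}.
\]
The same sampling rule produces $\hat f$ from $(y,\theta)$ and $\hat g$ from
$(z,\theta)$. Therefore, by the Cauchy--Schwarz inequality and Lemma
\ref{l:matched},
\begin{align*}
\bbP\left[G,\ \nm{g-\hat f}>r\right]
&=\bbE\left[Z\,\mathbf{1}_G\,\mathbf{1}_{\{\nm{g-\hat g}>r\}}\right]\\
&\le\bbE\left[Z^2\mathbf{1}_G\right]^{1/2}\,
\bbP\left[g\in U,\ \nm{g-\hat g}>r\right]^{1/2}
\le\sqrt{6Nq\,e^s}.
\end{align*}
This proves the result, since on $G$ we have
$\nm{f^*-\hat f}\le\tau+\nm{g-\hat f}$.
\end{proof}

\subsection{Proof of Theorem \ref{t:main} and its variants}

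\begin{proof}[Proof of Theorem \ref{t:main}]
By \eqref{sigma-cond}, $\tau\le\sigma w_{\min}\sqrt\delta/m\le M\sigma/2$. If
$\cP$ is a point mass, then $\hat f=g$, and \eqref{coupling} gives the result.
Otherwise we use Proposition \ref{p:abstract}. Since
$1\le\sqrt{\beta/\alpha}\le M$ and $\sqrt{w_{\max}/\alpha}\le M$, we have
\begin{equation}\label{radius}
r+\tau\le3M\eta+\tfrac92M\sigma<5M(\eta+\sigma).
\end{equation}
Condition \eqref{m-cond} implies $m\ge\beta\sqrt{w_{\max}}$, so the bound on
$\tau$ gives $s\le\beta w_{\min}/m\le\sqrt{w_{\max}}$. Using \eqref{m-cond}
again,
\[
\frac{m\alpha}{8\kappa}\ge4\left(\log N+s+\log(1/\delta)\right).
\]
Hence $6Nq\,e^s\le6\delta^4\le\delta^2$, and \eqref{conclusion} follows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:christoffel}]
For this $\mu$ we have $w\le2$ and $wK\le2C$. Thus $\kappa+1\le2(C+1)$ and
$\sqrt{w_{\max}}\le2\log(1/\delta)$, so the stated condition implies
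\eqref{m-cond}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:variant}]
The condition on $\sigma$ says that $s\le m\alpha/(16\kappa)$. The condition on
$m$ then gives $6Nq\,e^s\le6Ne^{-m\alpha/(16\kappa)}\le\delta^2$. Since
$\beta\kappa\ge\alpha^2$, we also have
$\tau\le\frac\sigma4\sqrt{w_{\min}/\alpha}\le M\sigma/2$. So \eqref{radius}
holds, and Proposition \ref{p:abstract} gives \eqref{conclusion}.
\end{proof}

\section{Discussion on the nondegeneracy condition}\label{s:example}

Condition \eqref{nondeg} says nothing about directions transverse to the
support of $\cP$. A sensor may amplify a tiny error in such a direction until
one mode of the prior looks like another. We now show that, for this reason,
the theorem is false under \eqref{nondeg} alone, even with the larger error
bound of \cite{RHSA} and any choice of its unspecified constants.

Let $\bbX=\bbX_0=\bbR^2$, let $\Theta$ be a single point, and let $\rho=\mu$ be
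the unit mass on it. Take $\eta=\sigma=1$. Given any $p$, $\delta$ and $m$, put
\[
\varepsilon=\frac{\delta^{1/p+1/2}}{m},\qquad a=(100,0),\qquad
b=(0,\varepsilon),\qquad Lf=f_1+\frac{100}{\varepsilon}f_2 .
\]
Let $\cP$ be uniform on $\{0,a\}$, and let $\cR$ be uniform on $\{b,a+b\}$. Then
\eqref{sigma-cond} holds. Since $\bbS(\cP)=\{\pm(1,0)\}$, condition
\eqref{nondeg} holds with $\alpha=\beta=1$. Also $w=\kappa=1$ and
$\Cov_{\eta,\delta}(\cP)=2$. So \eqref{m-cond} holds for all large $m$,
whatever the value of $c(1,1)$.

With probability $1/2$ we have $f^*=b$, and then $y_i=100+n_i$. In that case
the mean of the $y_i$ exceeds $50$ with probability at least $1/2$. When it
does, the posterior gives $a$ a mass of at least $1/2$. Therefore
\[
\bbP\left[\nm{f^*-\hat f}\ge100\right]\ge\frac18
\]
for every $\delta$, whereas $(32M+2)(\eta+\sigma)=68$. The example is excluded
by \eqref{cross}, since $|Lb|=100$ and $\nm{b}=\varepsilon$.

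\end{document}
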